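# Semi-Markov Decision Problems with Generic Holding Times: Eigenvalue Gap, Mixing Time and Approximation Error

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In [1], Vien, Lee and Chung bounded the error of the discounted policy gradient of a semi-Markov decision process (SMDP) through the eigenvalues and the eigenvector condition number of a matrix $H=EP$. Here $P$ is the transition matrix, and the diagonal matrix $E$ encodes the mean holding times. For a nonreversible chain on $N$ states, eigenvalues alone can underestimate the mixing time by a factor of order $N$. We ask whether unequal holding times remove this defect, and prove that they do. For any irreducible $P$, after a small independent random perturbation of the mean holding times, the eigenvalue gap determines the averaged mixing time up to one logarithm, as in the reversible case. The condition number in the approximation error bound can therefore be replaced by a logarithm. The logarithm is optimal, and the condition number itself can remain exponentially large.

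***key words:*** *semi-Markov decision processes, policy gradient, approximation error, nonreversible Markov chains, eigenvalue gap, smoothed analysis*

## 1. Introduction

Consider an SMDP on the states $\{1,\dots,N\}$, $N\ge2$, controlled by a randomized policy with parameter $\theta$. The embedded chain has transition matrix $P=P(\theta)$ and stationary distribution $\pi$. On average, a visit to state $i$ lasts $\tau_i$ and earns $g_i=g_i(\theta)$. We call $\tau_i$ the *holding time* of $i$.

A prime denotes transposition, $\mathbf 1$ is the all-ones vector, and matrix inequalities are entrywise. The letters $c,C$ denote positive absolute constants. We also write:

- $D=\mathrm{diag}(\tau_i)$, $\Pi=\mathrm{diag}(\pi_i)$ and $\bar\tau=\sum_i\pi_i\tau_i$;
- $\eta_i=\pi_i\tau_i/\bar\tau$, the fraction of time spent in state $i$;
- $\rho=D^{-1}g$, the vector of reward rates;
- $L=D^{-1}(I-P)$, so that $-L$ generates a continuous-time chain with stationary distribution $\eta$;
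- $\|v\|_p^2=\sum_ip_i|v_i|^2$ for a probability vector $p$.

The average reward per unit time is $J=\pi'g/\bar\tau=\eta'\rho$. For a discount rate $\beta>0$, Eqs. (9) and (A·1) of [1] define the approximate gradient by

$$E=\mathrm{diag}(e^{-\beta\tau_i}),\quad H=EP,\quad J_\beta=(I-H)^{-1}g,\quad \nabla_\beta J=\pi'\nabla g+\pi'\nabla P\,J_\beta .$$

This quantity is measured per decision, and it tends to $\bar\tau\nabla J$ as $\beta\to0$. We restore the factor $\bar\tau$, which Eq. (8) of [1] omits, and define the approximation error as

$$\mathcal E_\beta=\nabla_\beta J/\bar\tau-\nabla J. \tag{1}$$

If all holding times are equal, $H$ is a multiple of $P$, and its eigenvalues can be a very poor guide to $\mathcal E_\beta$. In an SMDP, however, each row of $P$ is scaled by its own factor. This suggests the question studied here: *for typical holding times, do the eigenvalues alone control the approximation error?*

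### 1.1 Assumptions

The parameter $\theta$ is fixed throughout.

**Assumption 1:** $P$ is irreducible, and $P$ and $g$ are differentiable at $\theta$.

We do not assume reversibility, aperiodicity or distinct eigenvalues. As in the matrix $E$ of [1], the holding times depend only on the state. The next assumption says what "typical" means.

**Assumption 2:** There are numbers $a_1,\dots,a_N\in(0,\nu]$ and $\sigma\in(0,1/2]$ such that the $\tau_i$ are independent, $\tau_i\in[a_i/2,a_i]$, and $\tau_i$ has a density bounded by $1/(\sigma a_i)$. The matrix $P$ does not depend on the $\tau_i$.

For example, take arbitrary nominal values $a_i$ and let $\tau_i$ be uniform on $[(1-\sigma)a_i,a_i]$. The means $\tau_i$ are drawn once, as in smoothed analysis [14], and the probabilities in our theorems refer to this draw. For a failure probability $\delta\in(0,1)$, put

$$\eta_*=\min_i\frac{\pi_ia_i}{\sum_j\pi_ja_j},\qquad \Lambda=\log\frac1{\eta_*\sigma\delta}.$$

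Thus $\Lambda=O(\log N)$ when $\eta_*$, $\sigma$ and $\delta$ are at least inverse polynomial in $N$.

## 2. Spectral Bounds for Policy Gradient SMDP

Baxter and Bartlett [2] treated unit holding times and distinct eigenvalues. Their error bound is proportional to $\kappa_2(\Pi^{1/2}S)$, where $S$ is the eigenvector matrix of $P$ and $\kappa_2$ is the spectral condition number. Theorem 2 of [1] is the SMDP counterpart, with $S$ taken from $H$. It also contains the factor $(1-e^{-\beta\nu})/(1-\lambda_1)$, where $\lambda_1$ is the Perron root of $H$. Since $\lambda_1\ge e^{-\beta\nu}$, that factor never falls below 1. The bounds in [3] and in Theorem 3 of [1] avoid the condition number by assuming a mixing estimate.

For reversible chains, the mixing time is at most of order $\log(1/\min_i\pi_i)$ divided by the absolute eigenvalue gap [4]. For general chains, Jerison [5] proved a bound containing a factor $N$, and showed that this factor is necessary even for uniform $\pi$. Mehta and Schulman [6] bounded the conductance from below by $1-\mathrm{Re}\,\lambda_2$ divided by $30(N+\log(1/\min_i\pi_i))$. They also showed that a polynomial loss is unavoidable. Recent work on nonreversible chains uses singular values of the generator instead [7], [8].

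Random perturbations can regularize eigenvectors. This is known for dense Gaussian noise [9] and for noise in $N\,\mathrm{polylog}\,N$ randomly placed entries [10]. Such noise changes the transition graph. Diagonal noise preserves the graph, but it does not control the condition number [11].

Our argument therefore makes no attempt to bound the condition number. Its probabilistic ingredient is the fractional moment bound for diagonal resolvent entries, which comes from the work of Aizenman and Molchanov on Anderson localization [12].

## 3. Mixing Time

Let $K_s=(I+sL)^{-1}$. This is the transition matrix of the continuous-time chain over an independent exponential time of mean $s$.

**Definition 1:** The mixing time is $\tau^*=\min\{s>0: K_s\ge\frac12\mathbf 1\eta'\}$.

This is a minorization form of the averaged mixing times studied in [13]. Like the discounted gradient, it is insensitive to periodicity.

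**Definition 2:** The gap $\gamma_L$ is the smallest modulus of a nonzero eigenvalue of $L$. The gap $\gamma_J$ is the largest $r\le1/\nu$ such that $H$ does not have the eigenvalue 1 for any complex $\beta$ with $0<|\beta|<r$.

Neither gap depends on the discount rate in use. For unit holding times, both are at least the gap $1-|\lambda_2(P)|$ that appears in [2].

**Theorem 1:** Let Assumptions 1 and 2 hold, and let $\gamma$ be either $\gamma_J$ or $\gamma_L$. Then $\gamma(2\tau^*+\nu)\ge1$ always, and with probability at least $1-\delta$,

$$\tau^*\le\frac{C\Lambda}{\gamma}. \tag{2}$$

Appendix A contains the proof. The idea is that a single resolvent entry $R_{ij}$ may be exponentially large, but the round-trip product $R_{ij}R_{ji}$ is a combination of principal minors, which diagonal noise does control. A gap then forces round trips between all pairs of states to approach their stationary weight early. Convexity turns this into a minorization.

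The perturbation changes $\tau^*$ by a factor of at most 16 (Lemma 1). Hence the perturbed gap also estimates the mixing time of the *unperturbed* process.

Theorem 1 also gives a conductance bound. For a set $A$ of states, let $q(A)=\sum_{i\in A,j\notin A}\pi_iP_{ij}/\bar\tau$ be the stationary rate of exits from $A$. Counting expected exits gives

$$\sum_{i\in A,\,j\notin A}\eta_iK_s(i,j)\le s\,q(A). \tag{3}$$

Taking $s=\tau^*$, we obtain on the event (2)

$$\min_{0<\eta(A)\le1/2}\frac{q(A)}{\eta(A)}\ge\frac1{4\tau^*}\ge\frac{c\gamma}{\Lambda}.$$

Thus the polynomial loss in [6] becomes logarithmic for generic holding times.

## 4. Approximation Error

We measure the error against

$$W=\|\nabla\log\pi\|_\eta\,\|\rho\|_\eta .$$

For unit holding times, $W=2\|\nabla\sqrt{\pi'}\|\sqrt{g'\Pi g}$ in the Frobenius norm. This is the scale used in [1] and [2].

**Theorem 2:** Let Assumptions 1 and 2 hold, and let $\gamma$ be either $\gamma_J$ or $\gamma_L$. With probability at least $1-\delta$, simultaneously for all rewards and all $0<\beta\le1/\nu$,

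$$\|\mathcal E_\beta\|\le C\beta\left(\nu+\frac{\Lambda}{\gamma}\right)W.$$

This is proved in Appendix B. For $\gamma=\gamma_J$ the term $\nu$ can be dropped. In particular, if $\nabla J\ne0$, then $\nabla_\beta J$ is an ascent direction for every $\beta\le1/\nu$ with $\beta\Lambda W<c\gamma_J\|\nabla J\|$.

One can also use the eigenvalues of $H$ at a single discount rate, as [1] does. List them with multiplicity as $\lambda_1,\dots,\lambda_N$, where $\lambda_1$ is the Perron root and $|\lambda_2|\ge\dots\ge|\lambda_N|$. Let $x,y>0$ be right and left Perron vectors with $y'x=1$, and put

$$\gamma_H=\min_{k\ge2}|\lambda_1-\lambda_k|,\qquad \omega_i=x_iy_i,\qquad \Lambda_H=\log\frac1{\omega_*\,\beta a_*\,\sigma\delta},$$

where $\omega_*=\min_i\omega_i$ and $a_*=\min_ia_i$. Note that $\gamma_H\ge\lambda_1-|\lambda_2|$.

**Theorem 3:** Let Assumptions 1 and 2 hold, and fix $0<\beta\le1/\nu$. With probability at least $1-\delta$,

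$$\|\mathcal E_\beta\|\le C\Lambda_H\,\frac{\beta\nu}{\gamma_H}\,W.$$

Appendix C gives the proof. The logarithm $\Lambda_H$ takes the place of $\kappa_2(\Pi^{1/2}S)$, and only the two Perron vectors enter it. The proof also shows that $\omega_i/\pi_i\in[1/11,11]$ whenever the coefficient of $W$ is at most 1.

## 5. Lower Bounds

In this section $a_i=\nu=1$. The first example adds a policy to Jerison's chain [5, Example 2.4].

**Theorem 4:** For every sufficiently large even $N$ there is a two-action SMDP, with uniform $\pi$ and reward rates in $\{0,1\}$, that has the following property. For $0\le\sigma\le1/2$ and all holding times in $[1-\sigma,1]$,

$$\min(\gamma_J,\gamma_L)\ge\min\left\{\frac18,\ \frac{\log(1/(4\sigma))}{6N}\right\},\qquad \tau^*\ge\frac N9,$$

and $\|\mathcal E_\beta\|\ge W/5>0$ at $\beta=9/N$.

Taking $\sigma=0$ shows that, for equal holding times, Theorems 1 and 2 would need a factor of order $N$ in place of $\Lambda$. Taking $e^{-N}\le\sigma\le1/N$ and $\delta=1/2$ gives $\gamma\ge c\Lambda/N$. Both theorems are therefore sharp up to constants throughout this range, in which $\Lambda$ runs from order $\log N$ to order $N$.

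The second example shows that our bounds cannot be obtained by estimating the condition number.

**Theorem 5:** For every even $N$ there is a matrix $P$ with $\eta_*\ge1/(2N)$ that has the following property. For all holding times in $[1/2,1]$ we have $\gamma_J,\gamma_L\ge c$. Yet for $0<\beta\le1/10$, every matrix $S$ that diagonalizes $H$ satisfies

$$\kappa_2(\Pi^{1/2}S)\ge\frac{2^{N/2}}{64\sqrt N}.$$

Both constructions are in Appendix D. In the second, Theorem 2 gives an error of $O(\beta W\log N)$ for fixed $\sigma$ and $\delta$, while the eigenvector bound of [1] carries an exponential factor.

## 6. Conclusion

The polynomial discrepancy between the eigenvalue gap and the averaged mixing time of a nonreversible chain requires finely tuned holding times. After an inverse polynomial random perturbation, only a logarithm remains. The same logarithm replaces the eigenvector condition number in the approximation error of the discounted policy gradient.

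The results have two limitations. They concern averaged mixing, and we make no claim about mixing at a fixed time. Also, the policy must be chosen independently of the perturbation. A union bound covers $M$ prescribed policies at the cost of adding $\log M$ to $\Lambda$, but Appendix D shows that a policy fitted to the holding times can cancel the perturbation.

## Appendix A: Proof of Theorem 1

Write $k_s(i,j)=K_s(i,j)/\eta_j$, so that $\sum_j\eta_jk_s(i,j)=\sum_j\eta_jk_s(j,i)=1$. Lemma 1(a)–(c) and Lemma 2 apply to any irreducible generator $-L$ with stationary distribution $\eta$.

**Lemma 1:**

(a) If $K_s\ge\alpha\mathbf 1\eta'$ with $0<\alpha\le1$, then $\tau^*\le s/\alpha$.

(b) If $k_s(i,j)k_s(j,i)\ge5/6$ for all $i,j$, then $\tau^*\le4s$.

(c) For all $v\in\mathbb C^N$, $\|v-(\eta'v)\mathbf 1\|\le\tau^*\|Lv\|$, both in $\|\cdot\|_\eta$ and in $\|\cdot\|_\infty$.

(d) For fixed $P$, the values of $\tau^*$ at any two points of $\prod_i[a_i/2,a_i]$ differ by a factor of at most 16.

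**Proof:** Summing a geometric series gives, for $0<p\le1$,

$$K_{s/p}=\sum_{m\ge1}p(1-p)^{m-1}K_s^m. \tag{A·1}$$

(a) We have $K_s^m-(1-(1-\alpha)^m)\mathbf 1\eta'=(K_s-\alpha\mathbf 1\eta')^m\ge0$. Using (A·1) with $p=\alpha$ gives $K_{s/\alpha}\ge\mathbf 1\eta'/(2-\alpha)$.

(b) The function $1/(uv)$ is convex for $u,v>0$. By Jensen's inequality,

$$\frac{K_s^2(i,l)}{\eta_l}=\sum_j\eta_jk_s(i,j)k_s(j,l)\ge\frac{25}{36}\sum_j\frac{\eta_j}{k_s(j,i)k_s(l,j)}\ge\frac{25}{36}.$$

Hence $K_s^m\ge\frac{25}{36}\mathbf 1\eta'$ for all $m\ge2$. Now (A·1) with $p=1/4$ gives $K_{4s}\ge\frac{25}{48}\mathbf 1\eta'$.

(c) The matrix $Q=2K_{\tau^*}-\mathbf 1\eta'$ is stochastic and preserves $\eta$, so it is a contraction in both norms. We may assume $\eta'v=0$. Then

$$v=K_{\tau^*}(v+\tau^*Lv)=\tfrac12Q(v+\tau^*Lv),$$

and the claim follows by taking norms.

(d) Let $\tau,\hat\tau$ be the two points, and mark the quantities belonging to $\hat\tau$ with a hat. We have

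$$k_s(i,j)=\frac{\bar\tau}{s\pi_j}\,(D/s+I-P)^{-1}_{ij}.$$

By its Neumann series, this inverse decreases entrywise when the diagonal increases. Since $\hat D/(2s)\le D/s$ and $\pi'\hat\tau\ge\bar\tau/2$, we get $\hat k_{2s}\ge k_s/4$. Take $s=\tau^*$ and apply (a) with $\alpha=1/8$. □

A function $f$ is *completely monotone* if $(-1)^mf^{(m)}\ge0$ for all $m\ge0$. Laplace transforms of positive measures have this property.

**Lemma 2:** Suppose that for each pair $i,j$ there is a function $F$, holomorphic near the disc $|z|\le r$, such that:

1. $F(0)=1$, and $|F|\le e^\ell$ on the disc;
2. $F(t)/t^2$ is completely monotone on $(0,r)$;
3. $F(t)\le k_{1/t}(i,j)k_{1/t}(j,i)$ on $(0,r)$.

Then $\tau^*\le96(\ell+3)/r$.

**Proof:** Substitute $z=r(1-w)/4$ and expand

$$F=\sum_{m\ge0}f_mw^m,\qquad \frac{F}{(1-w)^2}=\sum_{m\ge0}u_mw^m .$$

The disc $|w|\le3$ maps into $|z|\le r$. Condition 1 therefore gives $|f_m|\le e^\ell3^{-m}$ and $\sum_mf_m=1$. Condition 2, applied at $t=r/4$, gives $u_m\ge0$. Moreover,

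$$u_m-u_{m-1}=\sum_{n\le m}f_n\ge1-\tfrac12e^\ell3^{-m}.$$

Put $m_0=\lceil\ell\rceil$. Summing from $m_0+1$ shows that $u_m\ge m-m_0-1$ for $m>m_0$. Hence, for $0\le w<1$,

$$F\ge(1-w)^2\sum_{m>m_0}(m-m_0-1)w^m=w^{m_0+2}\ge1-(\ell+3)(1-w).$$

At $z=r/(24(\ell+3))$ this gives $F\ge5/6$. Condition 3 and Lemma 1(b) finish the proof. □

**Lemma 3:** Let $d_1,\dots,d_N$ be independent complex random variables. Let $b_i>0$ satisfy $\Pr(|d_i-w|\le\epsilon b_i)\le\epsilon$ for all $w\in\mathbb C$ and $\epsilon>0$. Then $R=(\mathrm{diag}(d_i)-P)^{-1}$ exists almost surely, and for all $i,j$,

$$\mathbb E\,|b_ib_jR_{ij}R_{ji}|^{1/4}\le4.$$

**Proof:** The $d_i$ have no atoms. By induction on the order, all principal minors of $\mathrm{diag}(d_i)-P$ are almost surely nonzero.

The Schur complement formula gives $R_{ii}=1/(d_i-w)$, where $w$ depends only on the other variables. Therefore

$$\mathbb E\,|b_iR_{ii}|^{1/2}\le\int_0^\infty\min(1,u^{-2})\,du=2.$$

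This settles the case $i=j$.

For $i\ne j$, let $R^{(i)}$ be the inverse of the matrix obtained from $\mathrm{diag}(d_i)-P$ by deleting row and column $i$. The same argument gives $\mathbb E|b_jR^{(i)}_{jj}|^{1/2}\le2$. The block inversion formula gives

$$R_{ij}R_{ji}=R_{ii}\bigl(R_{jj}-R^{(i)}_{jj}\bigr).$$

Now use the subadditivity of $u^{1/4}$ and the Cauchy–Schwarz inequality. □

We turn to Theorem 1. Let $\varphi(w)=e^w$ if $\gamma=\gamma_J$, and $\varphi(w)=1+w$ if $\gamma=\gamma_L$. Put

$$\Phi(z)=\mathrm{diag}(\varphi(z\tau_i)),\qquad M(z)=\Phi(z)-P,\qquad R(z)=M(z)^{-1}.$$

Then $\gamma$ is the smallest modulus of a nonzero root of $\det M$, capped at $1/\nu$ in the first case.

*The deterministic inequality.* Suppose $M(z)v=0$ with $\|v\|_\eta=1$ and $0<|z|\le1/\nu$. Since $|\varphi(w)-1-w|\le|w|^2$ for $|w|\le1$, we have

$$\|Lv+zv\|_\eta\le\nu|z|^2.$$

As $\eta'L=0$, it follows that $|\eta'v|\le\nu|z|$. Lemma 1(c) gives $\|v-(\eta'v)\mathbf 1\|_\eta\le2\tau^*|z|$. Adding the two bounds gives $1\le|z|(2\tau^*+\nu)$, which proves the first assertion.

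*The round-trip functions.* Define

$$F_{ij}(z)=\frac{z^2\tau_i\tau_j}{\eta_i\eta_j}\,R_{ij}(z)R_{ji}(z).$$

We have $M(z)=I-P+zD+O(z^2)$, and the adjugate of $I-P$ is a nonzero multiple of $\mathbf 1\pi'$. Hence $zR(z)\to\mathbf 1\pi'/\bar\tau$ as $z\to0$. So $F_{ij}$ is holomorphic in $|z|<\gamma$, and $F_{ij}(0)=1$.

For $t>0$,

$$R(t)=\sum_{m\ge0}(\Phi(t)^{-1}P)^m\Phi(t)^{-1}.$$

Each $1/\varphi(t\tau_i)$ is the Laplace transform of a positive measure, and hence so is $R_{ij}R_{ji}$. This gives condition 2 of Lemma 2. Since $\varphi(w)\ge1+w$ for $w>0$, the series also gives $R(t)\le(tD+I-P)^{-1}$, which implies condition 3.

*The bound on the disc.* Let $t_0>0$ be the infimum of $\tau^*$ over $\prod_i[a_i/2,a_i]$. By Lemma 1(d), $t_0\le\tau^*\le16t_0$. Fix the deterministic radius $r=2500\Lambda/t_0$. It suffices to prove

$$\Pr(\gamma>2r)\le\delta, \tag{A·2}$$

because $\gamma\le2r$ implies $\gamma\tau^*\le80000\Lambda$. For $\gamma=\gamma_J$ we may assume $2r<1/\nu$, since otherwise the event is empty.

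Fix $z$ with $|z|=2r$. For $t,\hat t\in[0,\nu]$,

$$|\varphi(zt)-\varphi(z\hat t)|\ge|z||t-\hat t|/6.$$

For the exponential, this holds because $\mathrm{Re}\,e^w\ge e^{-1}\cos1>1/6$ on $|w|\le1$. So Lemma 3 applies to $d_i=\varphi(z\tau_i)$ with $b_i=|z|\sigma a_i/12$. Using $\eta_i\ge\eta_*/2$, we get

$$\mathbb E\,|F_{ij}(z)|^{1/4}\le4\left(\frac{24}{\sigma\eta_*}\right)^{1/2}\le\frac{20}{\sqrt{\sigma\eta_*}}.$$

Let $Y$ be the average of $\sum_{i,j}|F_{ij}|^{1/4}$ over the circle $|z|=2r$. By Markov's inequality, $Y\le20N^2/(\delta\sqrt{\sigma\eta_*})$ with probability at least $1-\delta$.

Suppose that this bound holds and that $\gamma>2r$. Then $|F_{ij}|^{1/4}$ is subharmonic near $|z|\le2r$, and the Poisson integral bounds it by $3Y$ on $|z|\le r$. Since $N\le1/\eta_*$, condition 1 holds with $\ell=4\log60+10\Lambda$. As $\Lambda\ge\log4$, we have $\ell+3\le25\Lambda$. Lemma 2 now gives

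$$\tau^*\le2400\Lambda/r<t_0,$$

a contradiction. This proves (A·2). □

## Appendix B: Proof of Theorem 2

Let $t_{\rm rel}$ be the least constant such that $\|v-(\eta'v)\mathbf 1\|_\eta\le t_{\rm rel}\|Lv\|_\eta$ for all $v$. It is the inverse of the singular value gap of [7], [8].

**Lemma 4:** For $0<\beta\le1/\nu$,

$$\|\mathcal E_\beta\|\le\bigl(\min(1,2\beta t_{\rm rel})+10\beta\nu\bigr)W.$$

**Proof:** Put $K=K_{1/\beta}$. The equation $(E^{-1}-P)J_\beta=E^{-1}g$ can be written as $(L+\beta I)J_\beta=\rho+\xi$, where

$$\xi=(E^{-1}-I)\rho-\bigl(D^{-1}(E^{-1}-I)-\beta I\bigr)J_\beta .$$

The two diagonal matrices here have entries in $[0,2\beta\nu]$ and $[0,\beta^2\nu]$, respectively. Also $0\le(E^{-1}-P)^{-1}\le(\beta D+I-P)^{-1}$, so $\beta|J_\beta|\le3K|\rho|$ entrywise. Hence $\|\xi\|_\eta\le5\beta\nu\|\rho\|_\eta$.

Differentiating $\pi'P=\pi'$ and $J=\pi'g/\bar\tau$ gives

$$\pi'\nabla P=(\nabla\pi)'DL,\qquad \bar\tau\nabla J=\pi'\nabla g+(\nabla\pi)'D(\rho-J\mathbf 1).$$

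Since $LJ_\beta=(I-K)(\rho+\xi)$, substitution in (1) yields

$$\mathcal E_\beta=\sum_i\eta_i\,\nabla\log\pi_i\,\bigl[(I-K)\xi-(K\rho-J\mathbf 1)\bigr]_i. \tag{A·3}$$

The term containing $\xi$ has norm at most $10\beta\nu W$.

For the other term, $K$ is a contraction, so $\|K\rho-J\mathbf 1\|_\eta\le\|\rho\|_\eta$. Since $\eta'K\rho=J$ and $LK=\beta(I-K)$, the same norm is also at most $2\beta t_{\rm rel}\|\rho\|_\eta$. The Cauchy–Schwarz inequality completes the proof. □

Lemma 1(c) gives $t_{\rm rel}\le\tau^*$. Theorem 2 follows from Lemma 4 on the event (2), which involves neither $\beta$ nor the rewards. □

## Appendix C: Proof of Theorem 3

Put $X=\mathrm{diag}(x_i)$ and $\tilde L=\lambda_1I-X^{-1}HX$. Then $-\tilde L$ is an irreducible generator with stationary distribution $\omega$. Let $\tilde\tau$ be its mixing time in the sense of Definition 1. We first bound $\tilde\tau$, and then pass from $\tilde L$ to $L$.

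*Bounding $\tilde\tau$.* Let

$$G(\zeta)=(\zeta I-H)^{-1}=(\zeta E^{-1}-P)^{-1}E^{-1}.$$

For $\zeta\ne0$, Lemma 3 applies to $d_i=\zeta e^{\beta\tau_i}$ with $b_i=|\zeta|\beta\sigma a_*/2$. The entries of $E^{-1}$ are at most $e$, and $|\zeta|^{-1/2}$ is locally integrable in the plane. So with probability at least $1-\delta$, the area integral

$$Y=\sum_{i,j}\int_{|\zeta|\le3}|G_{ij}G_{ji}|^{1/4}$$

is at most $CN^2/(\delta\sqrt{\beta\sigma a_*})$. We work on this event.

Lemma 4 always gives $\|\mathcal E_\beta\|\le11W$, and $\Lambda_H\ge1$. We may therefore assume $\gamma_H\ge\beta\nu$. Define

$$F_{ij}(z)=\frac{z^2\,G_{ij}(\lambda_1+z)\,G_{ji}(\lambda_1+z)}{\omega_i\omega_j}.$$

The residue of $G$ at $\lambda_1$ is $xy'$. Hence $F_{ij}$ is holomorphic in $|z|<\gamma_H\le2$, and $F_{ij}(0)=1$. The identity $G(\lambda_1+t)=X(tI+\tilde L)^{-1}X^{-1}$ gives conditions 2 and 3 of Lemma 2 for $\tilde L$, the latter with equality.

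For $|z|\le\gamma_H/2$, the sub-mean-value inequality on the disc of radius $\gamma_H/2$ about $z$ gives

$$|F_{ij}(z)|^{1/4}\le C\gamma_H^{-2}\omega_*^{-1/2}Y.$$

Since $N\le1/\omega_*$ and $\gamma_H\ge\beta a_*$, condition 1 holds with $\ell=C\Lambda_H$. Thus

$$\tilde\tau\le C\Lambda_H/\gamma_H. \tag{A·4}$$

If $\beta\nu\tilde\tau>1/4$, then (A·4) and the bound $11W$ already prove the theorem. Assume from now on that $\beta\nu\tilde\tau\le1/4$.

*Passing to $L$.* Both $\lambda_1$ and the diagonal entries of $E$ lie in $[e^{-\beta\nu},1]$. So the diagonal matrix $V=E-\lambda_1I$ has entries of modulus at most $\beta\nu$. Moreover,

$$\tilde L+V=X^{-1}E(I-P)X. \tag{A·5}$$

Put $u_i=1/x_i$ and $h_i=\pi_ix_i/(E_{ii}\omega_i)$. By (A·5),

$$(\tilde L+V)u=0,\qquad(\tilde L^*+V)h=0,$$

where $\tilde L^*$ is the adjoint with respect to $\omega$. This adjoint describes the reversed chain, which has the same mixing time $\tilde\tau$.

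Lemma 1(c) gives $\|u-(\omega'u)\mathbf 1\|_\infty\le\|u\|_\infty/4$, so $\max u\le2\min u$. The same holds for $h$. Therefore $\pi_i/\omega_i=E_{ii}u_ih_i$ varies over the states by a factor of at most $4e<11$. Both $\pi$ and $\omega$ are probability vectors, so $\pi_i/\omega_i\in[1/11,11]$.

Given a vector $f$, choose a scalar $b$ such that $v=X^{-1}(f-b\mathbf 1)$ has $\omega'v=0$. Lemma 1(c) and (A·5) give

$$\|v\|_\omega\le\tilde\tau\,\|X^{-1}E(I-P)f\|_\omega+\tfrac14\|v\|_\omega .$$

With the comparisons just proved, this implies $\|f-b\mathbf 1\|_\pi\le30\tilde\tau\|(I-P)f\|_\pi$. Finally, $\tau_i\le\nu$ gives

$$\bar\tau\|f-b\mathbf 1\|_\eta^2\le\nu\|f-b\mathbf 1\|_\pi^2,\qquad \|(I-P)f\|_\pi^2\le\nu\bar\tau\|Lf\|_\eta^2 .$$

Hence $t_{\rm rel}\le30\nu\tilde\tau$. The theorem follows from Lemma 4, (A·4) and $\gamma_H\le2$. □

## Appendix D: Proofs of Theorems 4 and 5

**Proof of Theorem 4:** Let $B$ be Jerison's matrix. Its last row is uniform, and for $i<N$ its nonzero entries are

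$$B_{ij}=\frac1{i(i+1)}\quad(j\le i),\qquad B_{i,i+1}=\frac i{i+1}.$$

It is irreducible and doubly stochastic. For $j<N$ it maps the uniform distribution on $\{1,\dots,j\}$ to the uniform distribution on $\{1,\dots,j+1\}$. These $N$ distributions form a basis, so $B^{N-1}=\mathbf 1\mathbf 1'/N$.

Let $A=\{1,\dots,N/2\}$, and let $\rho$ be the indicator of $A$. The two actions are to stay and to move according to $B$. In state $i$ the policy moves with probability $1/(1+e^{\theta\rho_i})$, so $\pi_i(\theta)$ is proportional to $1+e^{\theta\rho_i}$. At $\theta=0$,

$$P=\frac{I+B}2,\qquad \pi_i=\frac1N,\qquad \nabla\log\pi_i=\frac{\rho_i}2-\frac14,\qquad 0<W\le\frac14 .$$

*Mixing time and error.* We have $\eta(A)\in[1/3,2/3]$. Only one transition leaves $A$, so $q(A)\le1/N$. Inequality (3) with $s=\tau^*$ gives $\tau^*\ge N/9$.

For $\beta=9/N$ and $K=K_{1/\beta}$, inequality (3) also gives

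$$\sum_i\eta_i\,\nabla\log\pi_i\,(K\rho-J\mathbf 1)_i=\frac12\Bigl(\eta(A)(1-\eta(A))-\sum_{i\in A,\,j\notin A}\eta_iK(i,j)\Bigr)\ge\frac1{18}.$$

By (A·3), $\|\mathcal E_\beta\|\ge1/18-90W/N$. This is at least $W/5$ for large $N$.

*Gaps.* Use the notation of Appendix A, and let $0<|z|\le1/8$. Put $\zeta=2\varphi(z)-1$. Then $|z|\le|\zeta-1|\le3|z|$ and $|\zeta|^{-1}\le e^{4|z|}$. We can write

$$M(z)=\tfrac12(\zeta I-B)+\Delta,$$

where $\Delta$ is diagonal and $\|\Delta\|_\infty\le2\sigma|z|$. Since

$$(\zeta I-B)^{-1}=\frac{\mathbf 1\pi'}{\zeta-1}+\sum_{m=0}^{N-2}\frac{B^m-\mathbf 1\pi'}{\zeta^{m+1}},$$

we obtain

$$\|2(\zeta I-B)^{-1}\Delta\|_\infty\le4\sigma\bigl(1+2N|z|e^{4N|z|}\bigr)\le4\sigma e^{6N|z|}.$$

The matrix $M(z)$ is invertible whenever the right side is less than 1. This proves the bound on both gaps. □

In this example, a policy that moves from state $i$ with probability $\tau_i/2$ has $L=(I-B)/2$ for every draw of the holding times. It then has $\gamma_L=1/2$ and $\tau^*\ge N/9$. So Assumption 2 cannot allow $P$ to depend on the draw.

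**Proof of Theorem 5:** Write $N=2n$. Let $B$ now be block diagonal with two identical $n\times n$ blocks. In each block, $B_{kk}=B_{k,k+1}=1/2$ for $k<n$, and $B_{nn}=1$. Put

$$P=\frac12B+\frac1{2N}\mathbf 1\mathbf 1'.$$

*Gaps.* We have $\pi'=N^{-1}\sum_{m\ge0}2^{-m-1}\mathbf 1'B^m$. The column sums of $B^m$ are at most $m+1$, so

$$\frac1{2N}\le\pi_i\le\frac2N,\qquad P\ge\frac14\mathbf 1\pi'.$$

For unit holding times, $K_1=(2I-P)^{-1}\ge\frac18\mathbf 1\pi'$. By Lemma 1(a) and (d), $\tau^*\le128$ for all holding times in $[1/2,1]$. The deterministic part of Theorem 1 gives $\gamma_J,\gamma_L\ge1/257$.

*Condition number.* Let $|\zeta-1/4|\le1/16$. The diagonal entries of $E$ lie in $[0.9,1]$. On either block, define a vector by

$$v_1=1,\qquad v_{k+1}=(4\zeta/E_{kk}-1)v_k,$$

and extend it by zero on the other block. Then $|v_{k+1}|\le|v_k|/2$. The vector $(\zeta I-\frac12EB)v$ vanishes except at the last coordinate of the block, where its modulus is at most $2^{1-n}$.

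Some nonzero combination $w$ of the two vectors satisfies $\mathbf 1'w=0$. Their supports are disjoint, so in the Euclidean norm

$$\|(\zeta I-H)w\|\le2^{1-n}\|w\|.$$

If $S$ diagonalizes $H$, it follows that $\zeta$ lies within $2^{1-n}\kappa_2(S)$ of an eigenvalue. Thus $N$ discs of this radius cover a disc of radius $1/16$. Comparing areas gives $\kappa_2(S)\ge2^n/(32\sqrt N)$. Since $\kappa_2(\Pi^{1/2})\le2$, the theorem follows. □
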